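# Approximate Strong Duality for Quadratic Problems with Concentric Constraints and Almost Commuting Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic forms that are diagonal in a common orthonormal basis map the unit sphere onto a convex set. We prove that this hidden convexity is stable. If the pairwise commutators of a family of real symmetric matrices have spectral norm at most $\delta$, then every point in the convex hull of the joint image of the sphere is reproduced by a single unit vector, with error at most $14\sqrt\delta$ in each coordinate. The bound does not depend on the dimension, on the number of matrices or on their norms. Its order is optimal, and it applies to families that are far from every commuting one. We then minimize an arbitrary quadratic function on the unit ball under quadratic cone constraints without linear terms. If the origin is strictly feasible, the duality gap is at most a universal constant times the square root of the largest commutator norm of Lagrangian Hessians, taken over an explicit compact set of multipliers. Without strict feasibility, or on the sphere, a similar estimate holds at a nearly feasible point, provided the dual problem has a solution.

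**Keywords** Quadratic optimization · Duality gap · Hidden convexity · Almost commuting matrices

**Mathematics Subject Classification** 90C20 · 90C46 · 15A27 · 15A60

## 1 Introduction

We study nonconvex quadratic problems with cone constraints whose Hessian matrices nearly commute. Two classical mechanisms make a quadratic problem behave like a convex one. The first is a very small number of constraints [5, 16, 19]. The second is simultaneous diagonalization, which can be exploited with any number of them [2, 3, 18]. In particular, Flores-Bazán and Mastroeni [8, Sect. 5] treat cone constrained problems whose Hessians are diagonal in one orthonormal basis, that is, commute. Under a constraint qualification, they show that strong duality is then equivalent to the exactness of a convex relaxation.

Commutation is destroyed by arbitrarily small perturbations. Taking limits of diagonalizable families does not help, since it adds nothing when their span contains a definite matrix [17]. We therefore ask how much hidden convexity remains when the commutators are only small.

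The natural approach would replace the Hessians by nearby commuting matrices. For two Hermitian matrices this is possible uniformly in the dimension, by the theorem of Lin [12] and its optimal form due to Kachkovskiy and Safarov [11]. For three it is impossible [6, 7]. Approximate joint measurements exist for several matrices, but with an error that grows with their number [9]. The usual randomized rounding bounds also grow with the number of constraints [14], and no such bound holds in general with several indefinite constraints [10].

Our main result needs no nearby commuting family. Let $\mathcal A$ be any set of real symmetric matrices of the same order, with $\|MN-NM\|\le\delta$ for all $M,N\in\mathcal A$. We prove that, for every positive semidefinite $X$ of trace one, some unit vector $x$ satisfies

$$|x^\top Mx-\operatorname{tr}(XM)|\le 14\sqrt\delta,\qquad\forall M\in\mathcal A .$$

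The constant cannot be lowered below $\sqrt2$. To our knowledge, it was not known that this error tends to zero with $\delta$ uniformly in both the dimension and the number of matrices, even for matrices of norm at most one. Barvinok [1] obtained a bound that is also free of these two parameters, but it is a fixed constant, measured in relative entropy, for positive definite forms.

Section 2 collects notation and standard tools, and Sect. 3 proves the estimate above. In Sect. 4 we allow a linear term common to all the functions, and we construct the required vector from a stationary point of a smooth random dual function. In Sect. 5 we apply these results to problems on the ball or the sphere whose constraints are concentric, that is, have no linear terms. We also show that this restriction cannot be dropped.

## 2 Preliminary Results

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $\Sigma$ for the unit sphere of $\mathbb R^n$, and $\|\cdot\|$ for the Euclidean and spectral norms. The convex hull is denoted by $\operatorname{co}$. We set
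$$\mathcal D:=\{X\in\mathbb S^n: X\succeq0,\ \operatorname{tr}X=1\},\qquad [M,N]:=MN-NM,$$
and, for a nonempty set $\mathcal A\subseteq\mathbb S^n$,
$$\delta(\mathcal A):=\sup_{M,N\in\mathcal A}\|[M,N]\| .$$
This number is unchanged if we replace $\mathcal A$ by $\operatorname{co}(\mathcal A\cup-\mathcal A)$, or add a multiple of $I$ to each member.

For $h:\mathbb R\to\mathbb R$, the matrix $h(M)$ is defined by the spectral decomposition of $M$. In particular, $M_\pm$ corresponds to $t_\pm:=\max\{\pm t,0\}$. The derivative of $M\mapsto h(M)$ in the direction $B$ is $Dh(M)[B]$. The next estimates are of a standard type.

**Lemma 2.1** *Let $M,B\in\mathbb S^n$.*

*(a) If $h'(t)=\int e^{i\xi t}\omega(\xi)\,d\xi$ with $\omega\in L^1(\mathbb R)$, then $\|[h(M),B]\|\le\|\omega\|_{L^1}\|[M,B]\|$.*

*(b) If $h'=\zeta^2$, where $\zeta$ is smooth and $\zeta'$ has compact support, then*
$$\|Dh(M)[B]-\zeta(M)B\zeta(M)\|\le c_\zeta\|[M,B]\|,$$
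*with $c_\zeta$ depending only on $\zeta$.*

**Proof** Assume that $M=\operatorname{diag}(t_1,\dots,t_n)$, and set $h^{[1]}(s,t):=\int_0^1h'((1-\theta)s+\theta t)\,d\theta$. Then
$$[h(M),B]_{jk}=h^{[1]}(t_j,t_k)[M,B]_{jk},\qquad Dh(M)[B]_{jk}=h^{[1]}(t_j,t_k)B_{jk}, \tag{1}$$
the second equality being the Daleckii–Krein formula [4, Theorem V.3.3]. Multiplying the $(j,k)$ entries of a matrix by $e^{i\xi((1-\theta)t_j+\theta t_k)}$ amounts to multiplying it on both sides by unitary matrices. Integration in $\xi$ and $\theta$ proves (a).

For (b), use
$$h^{[1]}(s,t)-h'(s)=(t-s)\int_0^1(1-\theta)\,h''((1-\theta)s+\theta t)\,d\theta .$$
Since $h''$ is smooth with compact support, the same argument bounds $Dh(M)[B]-\zeta(M)^2B$ by a multiple of $\|[M,B]\|$. The remaining term is $\zeta(M)[\zeta(M),B]$. It is controlled by (a), as $\zeta$ is bounded. □

Throughout, $\varphi$ is the function equal to $0$ on $(-\infty,0]$, to $2t^2$ on $[0,\frac12]$, to $1-2(1-t)^2$ on $[\frac12,1]$, and to $1$ on $[1,\infty)$. The function $\varphi'(t+\frac12)=2(1-2|t|)_+$ is the Fourier transform of a nonnegative Fejér kernel of integral $2$. Hence Lemma 2.1(a) gives
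$$\|[\varphi(M),N]\|\le2\|[M,N]\|,\qquad \|[\varphi(M),\varphi(N)]\|\le4\|[M,N]\| . \tag{2}$$

We also use the classical duality for the trust region problem.

**Lemma 2.2** (see [16]) *For $H\in\mathbb S^n$ and $a\in\mathbb R^n$,*
$$\min_{x\in\Sigma}\,(x^\top Hx+2a^\top x)=\sup\{\tau-a^\top(H-\tau I)^{-1}a:\ H-\tau I\succ0\}.$$

Finally, let $\mathcal H\subseteq\mathbb S^n$ be nonempty, compact and convex, and set
$$\nu_0:=\max_{H\in\mathcal H}\min_{x\in\Sigma}\,(x^\top Hx+2a^\top x). \tag{3}$$
The minimax theorem on $\mathcal H\times\operatorname{co}\{(x,xx^\top):x\in\Sigma\}$ provides a pair $(\bar x,X)$ such that
$$X\in\mathcal D,\qquad X\succeq\bar x\bar x^\top,\qquad \operatorname{tr}(XH)+2a^\top\bar x\le\nu_0\quad\forall H\in\mathcal H. \tag{4}$$

## 3 The Case of Quadratic Forms

The proof of the main theorem has two ingredients. The first is topological and does not involve commutators.

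**Lemma 3.1** *Let $N_1,\dots,N_m\in\mathbb S^n$ satisfy $\max_i x^\top N_ix>0$ for all $x\in\Sigma$. Then there is a Borel map $N:\mathbb R^n\to\operatorname{co}\{N_1,\dots,N_m\}$ such that every $v\in\mathbb R^n$ belongs to the range of $N(v)_+$.*

**Proof** For $x\in\Sigma$, let $Q(x)$ be the convex combination of the $N_i$ with weights proportional to $(x^\top N_ix)_+$. Then $x^\top Q(x)_+x\ge x^\top Q(x)x>0$. Therefore
$$\Phi(x):=\frac{Q(x)_+x}{\|Q(x)_+x\|}$$
is a continuous map of $\Sigma$ into itself with $x^\top\Phi(x)>0$. Normalizing the segment from $x$ to $\Phi(x)$ gives a homotopy to the identity, so $\Phi$ is onto.

For $v\ne0$, let $x$ be the lexicographically smallest point of the compact set $\Phi^{-1}(v/\|v\|)$, and put $N(v):=Q(x)$. Put $N(0):=N_1$. This map is semialgebraic, hence Borel. □

If the $N_i$ are diagonal, a vector $v$ without zero coordinates forces $N(v)\succ0$. In general there is no distinguished basis, and we take $v$ at random. The difficulty is that $N(v)$ depends on $v$. The next inequality controls this dependence through commutators alone.

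**Proposition 3.2** *Let $u$ be a centred Gaussian vector with covariance $X\in\mathcal D$. Let $F:\mathbb R^n\to\mathbb S^n$ be a Borel map with $\|F(v)\|\le1$ and $\|[F(v),F(v')]\|\le\eta$ for all $v,v'$. Then*
$$\mathbb E\operatorname{tr}\big(XF(u)^2\big)\le4\Big(\eta+2\sqrt{\mathbb E\|F(u)u\|^2}\Big)^{2/3}. \tag{5}$$

**Proof** Denote the left-hand side by $p$, and set $\sigma:=\eta+2\sqrt{\mathbb E\|F(u)u\|^2}$. Let $w$ be an independent copy of $u$, and let $\ell\ge2$ be an integer. For $j=1,\dots,\ell$, put $\theta_j:=j\pi/\ell$ and
$$u_j:=\cos\theta_j\,u+\sin\theta_j\,w,\qquad w_j:=-\sin\theta_j\,u+\cos\theta_j\,w,$$
$$F_j:=F(u_j),\qquad v_j:=F_jw_j .$$
Each pair $(u_j,w_j)$ has the law of $(u,w)$, so $\mathbb E\|v_j\|^2=p$. Thus
$$\ell p=\mathbb E\sum_j\langle F_jv_j,w_j\rangle=\mathbb E\Big\langle-\sum_j\sin\theta_j\,F_jv_j,\;u\Big\rangle+\mathbb E\Big\langle\sum_j\cos\theta_j\,F_jv_j,\;w\Big\rangle .$$
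Since $\mathbb E\|u\|^2+\mathbb E\|w\|^2=2$, the Cauchy–Schwarz inequality yields
$$\ell^2p^2\le2\sum_{j,k}\cos(\theta_k-\theta_j)\,\mathbb E\langle F_jv_j,F_kv_k\rangle. \tag{6}$$

Each term with $j=k$ is at most $p$. Let $j\ne k$ and $\theta:=\theta_k-\theta_j$. From $u_k=\cos\theta\,u_j+\sin\theta\,w_j$ we get
$$\sin\theta\;F_kv_j=[F_k,F_j]u_k+F_j(F_ku_k)-\cos\theta\;F_k(F_ju_j).$$
Hence $\mathbb E\|F_kv_j\|^2\le\sigma^2/\sin^2\theta$, and the same bound holds for $F_jv_k$. Moreover,
$$\langle F_jv_j,F_kv_k\rangle=\langle F_kv_j,F_jv_k\rangle+\langle[F_k,F_j]v_j,v_k\rangle,$$
so that
$$\mathbb E|\langle F_jv_j,F_kv_k\rangle|\le\frac{\sigma^2}{\sin^2\theta}+\eta p .$$

We insert this in (6) and use $\sum_{k=1}^{\ell-1}\sin^{-2}(k\pi/\ell)=(\ell^2-1)/3$. It follows that $p^2\le(2/\ell+2\eta)p+2\ell\sigma^2/3$, and therefore
$$p\le\frac2\ell+2\sigma+\sigma\sqrt{2\ell/3}.$$
If $\sigma=0$, let $\ell\to\infty$. If $\sigma\ge1/8$, then (5) follows from $p\le1$. Otherwise take $\ell:=\lceil2\sigma^{-2/3}\rceil\le3\sigma^{-2/3}$, which gives $p\le(2+\sqrt2)\sigma^{2/3}$. □

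**Remark 3.3** The rotation of a Gaussian pair is borrowed from the Maurey–Pisier proof of Gaussian concentration [15], and (6) is the usual proof of Bessel's inequality for almost orthogonal vectors. Inequality (5) is a uniform lower bound on $\mathbb E\|F(u)u\|^2$, in the spirit of the small-ball method [13]. Here no measure of the size of the family enters.

**Theorem 3.4** *Let $\mathcal A\subseteq\mathbb S^n$ be any nonempty set and let $X\in\mathcal D$. Then there is $x\in\Sigma$ such that*
$$|x^\top Mx-\operatorname{tr}(XM)|\le14\sqrt{\delta(\mathcal A)},\qquad\forall M\in\mathcal A .$$

**Proof** By the compactness of $\Sigma$, it suffices to treat a finite set $\mathcal A$. Put $\delta:=\delta(\mathcal A)$, and let $M_1,\dots,M_m$ be the matrices $\pm(M-\operatorname{tr}(XM)I)$, $M\in\mathcal A$. Take any
$$s<\min_{x\in\Sigma}\max_i x^\top M_ix .$$
We must show that $s\le14\sqrt\delta$.

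Let $N(\cdot)$ be given by Lemma 3.1 for the matrices $M_i-sI$. Since $\operatorname{tr}(XN(v))=-s$, we have
$$\operatorname{tr}(XN(v)_-)\ge s,\qquad\forall v\in\mathbb R^n. \tag{7}$$
For $T>0$, set $F_T(v):=\varphi(-N(v)/T)$. Then $F_T(v)v=0$, because $v$ lies in the range of $N(v)_+$. By (2), Proposition 3.2 applies with $\eta=4\delta/T^2$, and gives
$$\mathbb E\operatorname{tr}\big(XF_T(u)^2\big)\le\min\big\{1,\,(32\delta/T^2)^{2/3}\big\}.$$
The integral of the right-hand side over $T\in(0,\infty)$ equals $4\sqrt{32\delta}$.

On the other hand, $\varphi(r)\ge r$ on $[\frac12,1]$. Thus, for $t>0$,
$$\int_0^\infty\varphi(t/T)^2\,dT=t\int_0^\infty\frac{\varphi(r)^2}{r^2}\,dr\ge t\Big(\frac16+\frac12+1\Big)=\frac53\,t .$$
Consequently $\int_0^\infty F_T(v)^2\,dT\succeq\frac53N(v)_-$. By (7) and Tonelli's theorem, $\frac53s\le4\sqrt{32\delta}$, which implies $s\le14\sqrt\delta$. □

We deduce approximate versions, for any number of forms, of the convexity theorem of Brickman [5] and of the lemma of Yuan [19], both of which concern two forms.

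**Corollary 3.5**

*(a) Let $A_1,\dots,A_m\in\mathbb S^n$ and $W:=\{(x^\top A_ix)_{i=1}^m:x\in\Sigma\}$. Let $|\cdot|$ be any norm on $\mathbb R^m$, with dual norm $|\cdot|_*$. Then every point of $\operatorname{co}W$ is within distance $14\sqrt\delta$ of $W$, where $\delta:=\delta(\{\sum_i\lambda_iA_i:|\lambda|_*\le1\})$.*

*(b) If $\mathcal H\subseteq\mathbb S^n$ is nonempty, compact and convex, then*
$$0\le\min_{x\in\Sigma}\max_{H\in\mathcal H}x^\top Hx-\max_{H\in\mathcal H}\lambda_{\min}(H)\le14\sqrt{\delta(\mathcal H)} .$$

**Proof** Each point of $\operatorname{co}W$ has the form $(\operatorname{tr}(XA_i))_i$ with $X\in\mathcal D$, so (a) follows from Theorem 3.4. For (b), apply the theorem to the matrix $X$ in (4), with $a=0$. □

The first example below shows that the estimate is optimal up to the constant. The second shows that it cannot be obtained by perturbing a commuting family.

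**Example 3.6** Let $t>0$, $n\ge2$, $\mathcal A:=\{t\,vv^\top:v\in\Sigma\}$ and $X:=I/n$. Then $\delta(\mathcal A)=t^2/2$. For any $x\in\Sigma$, the matrix $M=t\,xx^\top$ gives the error $t(1-1/n)$. Thus $14$ cannot be replaced by a number smaller than $\sqrt2$.

**Example 3.7** Identify $\mathbb R^{2^m}$ with the real functions on $\{-1,1\}^m$. Let $B_i$ be multiplication by the $i$th variable, let $R_i$ reverse the sign of that variable, and put $A:=\frac1m\sum_iR_i$. The matrices $A,B_1,\dots,B_m$ have norm one, and their commutators have norm at most $2/m$.

Suppose that they are within $\varepsilon$ of commuting symmetric matrices $A',B_1',\dots,B_m'$. Take a common unit eigenvector $e$ of the latter, belonging to the largest eigenvalue of $A'$. Then $e^\top Ae\ge1-2\varepsilon$. Also, $B_ie$ is within $\varepsilon$ of $\mathbb Re$, so $1-(e^\top B_ie)^2\le\varepsilon^2$. Since $B_i$ and $R_i$ are anticommuting involutions, $(e^\top B_ie)^2+(e^\top R_ie)^2\le1$. Hence $e^\top Ae\le\varepsilon$, and $\varepsilon\ge1/3$ for every $m$. In contrast, the error in Theorem 3.4 is at most $14\sqrt{2/m}$.

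**Example 3.8** Let $R$ be the cyclic shift of $\mathbb R^n$. Let $\mathcal A$ consist of all diagonal matrices whose cyclically adjacent entries differ by at most $1/n$, and of all finite sums $\sum_{k\ge0}c_k(R^k+R^{-k})$ with $2\sum_kk|c_k|\le1$. These forms measure the energy of a signal in slowly varying time and frequency windows. For such a diagonal matrix $D$ we have $\|[D,R^{\pm k}]\|\le k/n$, so $\delta(\mathcal A)\le1/n$. Thus one deterministic signal reproduces, within $14/\sqrt n$, all these mean energies of a given random signal of unit energy.

## 4 The Case with a Common Linear Term

A linear term cannot be removed by homogenization, because the bordered matrices need not almost commute. Nevertheless, the estimate persists and does not depend on the size of that term.

**Theorem 4.1** *There is a universal constant $c$ such that, for every nonempty compact convex $\mathcal H\subseteq\mathbb S^n$ and every $a\in\mathbb R^n$,*
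$$\min_{x\in\Sigma}\max_{H\in\mathcal H}\,(x^\top Hx+2a^\top x)\le\max_{H\in\mathcal H}\min_{x\in\Sigma}\,(x^\top Hx+2a^\top x)+c\sqrt{\delta(\mathcal H)} .$$

Until the proof of the theorem, we assume that $\delta(\mathcal H)\le1$. Let $\nu_0$ and $(\bar x,X)$ be as in (3) and (4), and let $u$ be a centred Gaussian vector with covariance $X$.

Fix once and for all two smooth functions. The first, $\zeta:\mathbb R\to[0,1]$, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The second, $\kappa$, is supported in $[-2,-1]$ and satisfies $\int\kappa^2=1$. Define
$$h(t):=2+\int_2^t\zeta^2,\qquad\chi_0(t):=\int_t^\infty\kappa^2,\qquad\chi(t):=\sum_{j\ge0}125^j\chi_0(t/4^j).$$
Then $h(t)\ge t$ everywhere, $h(t)=t$ for $t\ge2$, and $1\le h(t)\le2$ for $t\le2$. The sum defining $\chi$ is locally finite. The function $\chi$ is nonincreasing, vanishes on $[-1,\infty)$, and grows superlinearly at $-\infty$.

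For $H\in\mathcal H$ and $\tau\in\mathbb R$, write $M:=H-\tau I$. We replace the dual function of Lemma 2.2 by the smooth function
$$\Theta_u(H,\tau):=\tau-a^\top h(M)^{-1}a-u^\top\chi(M)u .$$
With $(H,\tau)$ we associate the vector
$$x:=x_*+\sum_{j\ge0}x_j,\qquad x_*:=-\zeta(M)h(M)^{-1}a,\qquad x_j:=(125/4)^{j/2}\kappa(M/4^j)u . \tag{8}$$
Its summands lie in mutually orthogonal spectral subspaces of $M$.

We also set $\varphi_j(t):=\varphi(-2t/4^j-1)$. This function equals $1$ for $t\le-4^j$ and $0$ for $t\ge-4^j/2$. Hence
$$\varphi_j^2\le125^{1-j}\chi\quad(j\ge1),\qquad t_-\le4+\sum_{j\ge1}4^{j+1}\varphi_j(t)^2 . \tag{9}$$

**Lemma 4.2** *The random variable*
$$Z(u):=\sup\Big\{\operatorname{tr}(XM_-)-\tfrac12u^\top\chi(M)u:\ M\in\mathcal H+\mathbb RI\Big\}$$
*is nonnegative and satisfies $\mathbb EZ(u)\le c_0$, for a universal constant $c_0$.*

**Proof** The supremum may be taken over a dense sequence whose first element is positive definite. That element gives the value zero. By monotone convergence, it suffices to bound the expected maximum over a finite initial part of the sequence.

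Let $M(u)$ be the first maximizer, and put $g:=\mathbb E\,u^\top\chi(M(u))u<\infty$. For $j\ge1$, apply Proposition 3.2 to $F(u):=\varphi_j(M(u))$. By (2) we may take $\eta=16^{1-j}$, and (9) gives $\mathbb E\|F(u)u\|^2\le125^{1-j}g$. Since $16^{2/3}>5$,
$$\mathbb E\operatorname{tr}\big(X\varphi_j(M(u))^2\big)\le4\cdot5^{1-j}\big(1+(4g)^{1/3}\big).$$
By the second inequality in (9), the expected maximum is at most $324+320(4g)^{1/3}-g/2$. This expression is bounded above on $g\ge0$. □

We call $(H,\tau)\in\mathcal H\times\mathbb R$ *stationary* if $\partial_\tau\Theta_u(H,\tau)=0$ and the derivative of $\Theta_u(\cdot,\tau)$ at $H$ in the direction $H'-H$ is nonpositive for all $H'\in\mathcal H$.

**Proposition 4.3** *Assume that $\delta(\mathcal H)\le1$. With probability at least $1/2$, both of the following assertions hold.*

*(a) There is a stationary point with $\Theta_u(H,\tau)\ge\nu_0-1$.*

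*(b) At every such point, the vector (8) belongs to $\Sigma$ and satisfies*
$$x^\top H'x+2a^\top x\le\nu_0+c,\qquad\forall H'\in\mathcal H,$$
*where $c$ is a universal constant.*

**Proof** By Markov's inequality, with probability at least $1/2$ we have $Z(u)\le4c_0$ and $0<\|u\|\le2$. Fix such a vector $u$. Below, $O(1)$ denotes a quantity bounded in absolute value by a universal constant.

(a) With $\rho:=\max_{H\in\mathcal H}\|H\|$, we have $\Theta_u(H,\tau)\le\tau-\|u\|^2\chi(\rho-\tau)$. This tends to $-\infty$ as $|\tau|\to\infty$, so $\Theta_u$ has a maximizer, which is stationary. If $M\succ0$, then $\chi(M)=0$ and $h(M)^{-1}\preceq M^{-1}$. By Lemma 2.2, the maximum is at least $\nu_0$.

(b) Differentiation gives $\partial_\tau\Theta_u=1-\|x\|^2$, so $x\in\Sigma$. We proceed in two steps.

*Step 1: the value of $x$ at $H$.* Let $\Pi$ be the spectral projection of $M$ on $[2,\infty)$, and put
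$$a_1:=\Pi a,\qquad a_0:=a-a_1,\qquad G:=u^\top\chi(M)u,\qquad d:=\tau-a_1^\top h(M)^{-1}a_1 .$$
Since $h\le2$ on $(-\infty,2]$,
$$\nu_0-1\le\Theta_u(H,\tau)\le d-\tfrac12\|a_0\|^2-G. \tag{10}$$
Next, $M\succeq M\Pi-M_-$ and $\|\bar x\|\le1$. By (4), completing the square and using the definition of $Z$,
$$\begin{aligned}\nu_0&\ge\tau+\bar x^\top M\Pi\bar x+2a_1^\top\bar x-\operatorname{tr}(XM_-)-2\|a_0\|\\&\ge d-Z(u)-\tfrac12G-2\|a_0\| .\end{aligned} \tag{11}$$
Together, (10) and (11) give $(\|a_0\|-2)^2+G\le2Z(u)+6$. Hence $\|a_0\|$ and $G$ are $O(1)$, and (11) yields $d\le\nu_0+O(1)$. Since $\Pi x=-h(M)^{-1}a_1$ and $M(I-\Pi)\preceq2I$, we obtain
$$x^\top Hx+2a^\top x=\tau+x^\top Mx+2a^\top x\le d+2+2\|a_0\|\le\nu_0+O(1). \tag{12}$$

*Step 2: the value of $x$ at $H'$.* Let $B:=H'-H$, so that $\|[M,B]\|\le1$. Put $y:=h(M)^{-1}a$, and note that $\|y\|^2\le1+\|a_0\|^2=O(1)$. Stationarity gives
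$$y^\top Dh(M)[B]\,y-u^\top D\chi(M)[B]\,u\le0 . \tag{13}$$
By Lemma 2.1(b), the first term equals $x_*^\top Bx_*+O(1)$. The same lemma, applied to $-\chi_0$ and the matrices $M/4^j$ and $B/4^j$, gives
$$-u^\top D\chi(M)[B]\,u=\sum_{j\ge0}\big(x_j^\top Bx_j+u^\top E_ju\big),\qquad\|E_j\|\le c_\kappa(125/16)^j .$$

Let $\Pi_j$ be the spectral projection of $M$ on $(-\infty,-4^j)$. By (1), $(I-\Pi_j)E_j(I-\Pi_j)=0$, and therefore
$$|u^\top E_ju|\le2\|E_j\|\,\|u\|\,\|\Pi_ju\| .$$
We have $\|\Pi_0u\|\le2$, while (9) gives $\|\Pi_ju\|^2\le125^{1-j}G$ for $j\ge1$. As $\sqrt{125}<16$, the sum of these errors is $O(1)$. Thus (13) becomes
$$x_*^\top Bx_*+\sum_jx_j^\top Bx_j\le O(1). \tag{14}$$

It remains to bound the cross terms. Put $s_j:=x_*+\sum_{i<j}x_i$. Then $\varphi_j(M)x_j=x_j$ and $\varphi_j(M)s_j=0$, and both vectors have norm at most one. By (2),
$$|x_j^\top Bs_j|=|x_j^\top[\varphi_j(M),B]s_j|\le4^{1-j}.$$
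The difference between $x^\top Bx$ and the left-hand side of (14) is $2\sum_jx_j^\top Bs_j=O(1)$. Hence $x^\top Bx\le O(1)$, and adding (12) proves (b). □

**Proof of Theorem 4.1** For any $\gamma>\sqrt{\delta(\mathcal H)}$, apply Proposition 4.3 to $\mathcal H/\gamma$ and $a/\gamma$. The minimax difference is then at most $c\gamma$. Let $\gamma$ decrease to $\sqrt{\delta(\mathcal H)}$. □

**Remark 4.4** Proposition 4.3 describes a rounding procedure. One solves the semidefinite relaxation, draws $u$, and runs an ascent method on $\Theta_u$ from a nearly optimal dual pair with $H-\tau I\succ0$. Any stationary limit point will do, so no global maximization is required. We make no claim about the running time.

## 5 Problems with Quadratic Cone Constraints

Let $P\subseteq\mathbb R^m$ be a closed convex cone with positive polar $P^*$, and let $C$ be the unit sphere or the closed unit ball of $\mathbb R^n$. Consider
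$$\mu:=\inf\{f(x):\ g(x)\in-P,\ x\in C\}, \tag{15}$$
where $g:=(g_1,\dots,g_m)$ and
$$f(x):=x^\top Ax+2a^\top x,\qquad g_i(x):=x^\top B_ix+\beta_i .$$
The matrices $A,B_i\in\mathbb S^n$ may all be indefinite. As in [8], the geometric constraint is not dualized:
$$L(\lambda,x):=f(x)+\langle\lambda,g(x)\rangle,\qquad\nu:=\sup_{\lambda\in P^*}\min_{x\in C}L(\lambda,x).$$
For a nonempty compact convex set $\Lambda\subseteq P^*$, define
$$\varepsilon_\Lambda:=c\,\sqrt{\delta\Big(\Big\{A+\sum_i\lambda_iB_i:\ \lambda\in\Lambda\Big\}\Big)} .$$
Here $c$ is the constant of Theorem 4.1. When $a=0$, one may take $c=14$ throughout this section.

**Proposition 5.1** *There is $x\in C$ such that $L(\lambda,x)\le\nu+\varepsilon_\Lambda$ for all $\lambda\in\Lambda$.*

**Proof** For the sphere, apply Theorem 4.1, or Corollary 3.5(b) if $a=0$, to the matrices $A+\sum_i\lambda_iB_i+\langle\lambda,\beta\rangle I$, $\lambda\in\Lambda$. The ball is the projection of the unit sphere of $\mathbb R^{n+1}$. It reduces to the previous case by bordering $A$, $B_i$ and $a$ with zeros, which preserves the norms of the commutators. □

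**Theorem 5.2** *Consider problem (15).*

*(a) Assume that $C$ is the ball and $g(0)=\beta\in-\operatorname{int}P$. Then $\nu$ is finite, the set $\Lambda:=\{\lambda\in P^*:-\langle\lambda,\beta\rangle\le|\nu|\}$ is compact, and*
$$0\le\mu-\nu\le\varepsilon_\Lambda .$$

*(b) Let $C$ be the ball or the sphere, and equip $\mathbb R^m$ with any norm $|\cdot|$. Assume that the dual problem has a solution $\lambda^*$ with $|\lambda^*|_*\le r$, where $r>0$, and put $\Lambda:=\{\lambda\in P^*:|\lambda|_*\le2r\}$. Then some $x\in C$ satisfies*
$$|f(x)-\nu|\le\varepsilon_\Lambda,\qquad\operatorname{dist}(g(x),-P)\le\varepsilon_\Lambda/r .$$

**Proof** (a) The origin is feasible, so $\min_Cf\le\nu\le\mu\le0$. Since $-\langle\lambda,\beta\rangle>0$ on $P^*\setminus\{0\}$, the set $\Lambda$ is compact. We may assume that $\nu<0$.

Take $x$ from Proposition 5.1. Replacing $x$ by $-x$ if necessary, assume that $a^\top x\le0$. Define $t\ge0$ by
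$$\max_{\lambda\in\Lambda}\langle\lambda,g(x)\rangle=t|\nu| .$$
Then $f(x)\le(1+t)\nu+\varepsilon_\Lambda$. By homogeneity, $\langle\lambda,g(x)+t\beta\rangle\le0$ for all $\lambda\in P^*$, that is, $g(x)+t\beta\in-P$. The point $z:=x/\sqrt{1+t}$ therefore lies in $C$ and satisfies
$$g(z)=\frac{g(x)+t\beta}{1+t}\in-P,\qquad f(z)\le\frac{f(x)}{1+t}\le\nu+\varepsilon_\Lambda .$$

(b) Take $x$ from Proposition 5.1 and put $d:=\operatorname{dist}(g(x),-P)$. By the dual formula for the distance to a convex cone, $\max_{\lambda\in\Lambda}\langle\lambda,g(x)\rangle=2rd$. Hence
$$f(x)+2rd\le\nu+\varepsilon_\Lambda,\qquad\nu\le L(\lambda^*,x)\le f(x)+rd .$$
These inequalities imply $rd\le\varepsilon_\Lambda$ and $|f(x)-\nu|\le\varepsilon_\Lambda$. □

For inequality constraints, the estimate can be read from the pairwise commutators of the data.

**Corollary 5.3** *For the problem $\min\{x^\top Ax+2a^\top x:\ \|x\|\le1,\ x^\top B_ix\le1,\ i=1,\dots,m\}$,*
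$$\mu-\nu\le c\,\Big(2|\nu|\max_i\|[A,B_i]\|+\nu^2\max_{i,j}\|[B_i,B_j]\|\Big)^{1/2}.$$

**Proof** In Theorem 5.2(a) we have $\Lambda=\{\lambda\ge0:\sum_i\lambda_i\le|\nu|\}$. Expand the commutators by bilinearity. □

**Remark 5.4** For commuting data, Theorem 5.2(a) recovers a zero gap, as in the hidden convexity argument of [3]. For arbitrary positive semidefinite $B_i$ and $a=0$, the ratio $\nu/\mu$ can be of order $\log m$ [14]. By Corollary 5.3, if $\nu$ is normalized to $-1$, this ratio tends to one as the commutators tend to zero, uniformly in $m$ and $n$ and without any definiteness assumption.

We also obtain an approximate form of the global optimality condition (7) of [8], without assuming strong duality.

**Corollary 5.5** *Under the assumptions of Theorem 5.2(a), there is $\lambda^*\in P^*$ such that every optimal solution $\hat x$ of (15) satisfies*
$$\Big(L(\lambda^*,\hat x)-\min_{x\in C}L(\lambda^*,x)\Big)+|\langle\lambda^*,g(\hat x)\rangle|\le\varepsilon_\Lambda . \tag{16}$$
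*Conversely, if a feasible point $\hat x$ satisfies (16) for some $\lambda^*\in P^*$, then $f(\hat x)\le\mu+\varepsilon_\Lambda$.*

**Proof** For feasible $\hat x$, the left-hand side of (16) equals $f(\hat x)-\min_CL(\lambda^*,\cdot)$. The converse thus follows from weak duality. The dual function is continuous and bounded above by $\langle\lambda,\beta\rangle$, so it attains its maximum on $P^*$. For such a maximizer and optimal $\hat x$, the left-hand side of (16) is $\mu-\nu$. □

The last two examples explain the restrictions in Theorem 5.2.

**Example 5.6** Linear terms cannot be allowed in the constraints. Minimize $-x^2$ on $C=[-1,1]$ subject to $\pm x-\frac12\le0$. All commutators vanish and the origin is strictly feasible, but $\mu=-\frac14$ and $\nu=-1$.

**Example 5.7** Exact feasibility cannot be required in part (b). Let $C$ be the unit circle, $P=\{0\}$, $f=0$ and $g(x)=t(x_1^2-x_2^2,\,2x_1x_2)$, with $t>0$. Then $\|[B_1,B_2]\|=2t^2$ is arbitrarily small and $\nu=0$ is attained, but the problem is infeasible.

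## 6 Conclusions

The hidden convexity of commuting quadratic forms survives, up to an error of optimal order $\sqrt\delta$, when the commutators have norm at most $\delta$. This holds uniformly in the dimension, the number of forms and their norms, even when no commuting family is nearby. For concentric cone constraints on the ball with a strictly feasible centre, the same order bounds the duality gap for an arbitrary quadratic objective, with $\delta$ computed from the Lagrangian Hessians. The best constant in Theorem 3.4 lies between $\sqrt2$ and $14$, and we have not determined it.
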